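\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\vt}{\bm{\theta}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vw}{\bm{w}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{From Gate Miscalibration to Barren Plateaus: The Measurement Cost of\\ Absorbing Independent Coherent Errors in Layered Variational Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational quantum eigensolvers (VQEs) are expected to tolerate coherent gate errors, because the optimizer can shift the parameters to cancel them. We determine what this cancellation costs. We consider $p$ layers of $Y$, $Z$ and $ZZ$ rotations on a connected $n$-qubit graph of bounded degree. Every angle has its own unknown static offset, drawn independently and uniformly from $[-r,r]$, and every shot returns the value of one Pauli string. We prove that recovering the best energy of the ideal circuit, when it is non-negligibly below the spectral mean, takes $\exp[\Theta(\min\{r^2p,n\})]$ shots up to polynomial factors. The lower bound holds for every adaptive optimizer and initialization, even if the ideal optimal parameters are known. The upper bound comes from an explicit calibration procedure, and does not count the classical cost of finding those parameters. At polynomial depth and accuracy, the errors can therefore be absorbed with polynomially many shots exactly when $r^2p=O(\log n)$, and the cost saturates at $2^n$ up to polynomial factors. We also show that on an error-free chain, a full run of Simultaneous Perturbation Stochastic Approximation (SPSA) with constant perturbation radius at most $\pi/3$ can be simulated classically in time polynomial in $n$, $p$ and the number of shots, from any initial point.
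\end{abstract}

\maketitle

\section{Introduction}

One of the original arguments for the Variational Quantum Eigensolver (VQE) \cite{peruzzo} is that it corrects coherent errors by itself \cite{mcclean16,omalley}. If a gate over-rotates by a fixed amount, the set of reachable states does not change. The optimum only moves, and the optimizer is expected to follow it. Incoherent noise is different, since it flattens the entire landscape once the error rate times the depth is large compared with $\log n$ \cite{abin,nibp}. A second obstacle is the barren plateau (BP) of randomly initialized circuits \cite{mcclean18,larocca}. The usual remedy is to start in a small region where gradients are large \cite{wang,mhiri}. This remedy presupposes that the device applies the angles that it is given.

The effect of a BP on optimization has been studied from both sides. Cost differences on a BP are exponentially small \cite{arrasmith}, and with polynomially many shots a randomly initialized optimizer is indistinguishable from a random walk \cite{saem}. Qin \cite{qin} proved sufficient budgets for Simultaneous Perturbation Stochastic Approximation (SPSA) \cite{spall}. Up to polynomial factors, $G^{-5/2}$ shots reach relative first-order stationarity, where $G$ is the mean squared gradient norm, or gradient energy. That work asks for matching lower bounds and for guarantees on the energy. On perfect hardware, no lower bound on shots can hold for all algorithms, because an algorithm may start at the solution. With coherent errors it can. Existing robustness analyses \cite{ito,berberich} bound the change in the output caused by errors, rather than the cost of undoing them. We therefore ask: \emph{how many measurements does the best possible optimizer need to absorb static coherent errors, and when is this number polynomial?}

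We answer this question for a layered ansatz of $Y$, $Z$ and $ZZ$ rotations on a connected graph of bounded degree, with independent offsets of size $r$ and one Pauli outcome per shot. Up to polynomial factors, the cost lies between $\min\{2^n,e^{\kappa r^2p}\}$ and $\min\{2^n,e^{2r^2p}\}$, where $\kappa>0$ depends only on the degree. An offset of size $r$ is a gate infidelity of order $r^2$. Coherent errors thus stop being efficiently correctable at the same depth scale at which incoherent errors of equal infidelity produce a BP, although the state remains pure and the optimum remains reachable. The lower bound also holds for the hardware-efficient ansatz with $Y$ and $Z$ rotations and a CNOT chain. It covers SPSA with every schedule, restricted initialization, and projection. For completely unknown angles and polynomial depth above a constant multiple of $n$, the optimal cost is $G^{-1}$ up to polynomial factors.

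The lower bound rests on a second-moment estimate that holds around every point of parameter space. Mhiri et al.\ \cite{mhiri} gave numerical and partial analytical evidence for such behavior at constant radius. We obtain the estimate from entropy contraction on two copies of the circuit. The closest method is that of LaRacuente \cite{laracuente}, who proves a size-independent contraction for Haar-random local gates, building on \cite{gjll,shh}. Non-Haar gates were treated through spectral gaps in \cite{yada}. Here we need a rate proportional to $r^2$, uniformly in the programmed angles. The upper bound combines Pauli-frame randomization \cite{wallman,flammia} with a backward sweep through the circuit.

The same estimate applies to the offsets that SPSA itself adds. Its perturbations are known to filter the landscape \cite{ohzeki} and to increase the variance of its gradient estimate \cite{abbas}. We show that on a chain, a constant perturbation radius makes the whole training run classically simulable.

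\section{Miscalibrated Circuits: Statistical Properties and Measurement Complexity}

Let $\Gamma$ be a connected graph on $n\ge2$ qubits with maximum degree at most $D$. All constants, including those in $O(\cdot)$ and $\poly(\cdot)$, depend only on $D$. Let $R_Y$, $R_Z$ and $R_{ZZ}$ denote products of the rotations $e^{-i\theta Y_j/2}$ over all qubits, $e^{-i\theta Z_j/2}$ over all qubits, and $e^{-i\theta Z_jZ_{j'}/2}$ over all edges. Every rotation has its own angle. The \emph{Ising ansatz} is
\begin{equation}
U(\vt)=R_{ZZ}^{(p)}R_Z^{(p)}R_Y^{(p)}\cdots R_{ZZ}^{(1)}R_Z^{(1)}R_Y^{(1)},
\label{eq:ansatz}
\end{equation}
with $N=O(np)$ parameters. In the \emph{CNOT ansatz}, $\Gamma$ is a chain and each $R_{ZZ}^{(k)}$ is replaced by the fixed gate $W=\mathrm{CNOT}_{n-1,n}\cdots\mathrm{CNOT}_{1,2}$.

Write $\langle O\rangle_{\vt}=\langle0^n|U^\dagger(\vt)OU(\vt)|0^n\rangle$. The Hamiltonian is $H=\sum_{\alpha=1}^Lw_\alpha P_\alpha\ne0$, with distinct non-identity Pauli strings $P_\alpha$. The objective is $f(\vt)=\langle H\rangle_{\vt}$, and $f^\star=\min f$. Energy zero is the energy of the maximally mixed state.

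When programmed with $\vt$, the device applies $U(\vt+\vxi)$. The offsets $\xi_\ell$ are independent and uniform on $[-r,r]$, where $0<r\le\pi$. They are drawn once and then stay fixed.

An \emph{optimizer with budget} $M\ge1$ takes $M$ shots. For each shot it chooses $\vt$ and a non-identity Pauli string $P$, and receives an outcome $\pm1$ with mean $\langle P\rangle_{\vt+\vxi}$. Finally it outputs $\vt_{\rm out}$. It may be randomized and adaptive. It knows $H$, $r$ and the ansatz, and it has unlimited classical computation. This is the shot model of \cite{qin}, except that $P$ need not be a term of $H$.

\subsection{Statistical Properties}

We say that a random angle $\varphi$ has \emph{spread} $r$ if
\begin{equation}
1-|\E e^{ia\varphi}|^2\ge r^2/\pi^2\quad\text{for }a=1,2.
\label{eq:spread}
\end{equation}
Adding a constant to $\varphi$ preserves this property. A uniform angle on $[-r,r]$ has spread $r$, because $|\sin 2r|/2r\le\sin r/r\le1-r^2/\pi^2$. An angle equal to $\pm c$ with equal probabilities has spread $c$ when $c\le\pi/3$, because $\sin2c\ge\sin c\ge c/\pi$.

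\begin{prop}
\label{prop:moment}
There is a constant $\kappa>0$ with the following property. In either ansatz, let the angles $\bm\varphi$ be independent, each with spread $r$. Then every traceless Hermitian $O$ with $\|O\|\le1$ satisfies
\begin{equation}
\Big|\E\langle O\rangle_{\bm\varphi}^2-\frac{\tr O^2}{2^n(2^n+1)}\Big|\le2\sqrt n\,e^{-\kappa r^2p}.
\label{eq:moment}
\end{equation}
In particular,
\begin{equation}
\E\langle O\rangle_{\bm\varphi}^2\le v(r):=2^{-n}+2\sqrt n\,e^{-\kappa r^2p}.
\label{eq:v}
\end{equation}
\end{prop}

Appendix~\ref{app:moment} contains the proof. The means of the angles are unrestricted. Hence no setting of the parameters protects a signal from the offsets, whether it is the identity circuit, an echo sequence, or the exact solution.

\subsection{Measurement Complexity}

\begin{theorem}
\label{thm:lower}
For either ansatz, every optimizer with budget $M$ satisfies
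\begin{equation}
\E|f(\vt_{\rm out}+\vxi)|\le4\|\vw\|_1\sqrt{M\,v(r)}.
\label{eq:lower}
\end{equation}
If each shot may instead use an arbitrary measurement with at most $K\ge2$ outcomes, the left side is at most $\|\vw\|_1MK\sqrt{v(r)}$. The expectation is over the offsets, the outcomes and the optimizer's randomness.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, compares the outcomes with coin flips, as in \cite{saem}. Because Proposition~\ref{prop:moment} holds around every point, the comparison remains valid for an optimizer that can jump anywhere.

Theorem~\ref{thm:lower} also has a reading on perfect hardware. An optimizer that starts uniformly in a box of half-width $r$, and works only with displacements from its starting point, faces the same problem. SPSA without projection is such an optimizer. The value $r=\pi$ corresponds to the uniform parameter distribution used in \cite{qin}.

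The next theorem gives the converse. It holds for every offset vector and corrects the circuit at all parameter values simultaneously.

\begin{theorem}
\label{thm:upper}
Consider the Ising ansatz and let $0<\varepsilon<1$. There is an explicit procedure that uses
\begin{equation}
\poly(n,p,1/\varepsilon)\,\min\{2^n,e^{2r^2p}\}
\label{eq:upper}
\end{equation}
Pauli shots and arithmetic operations, and returns a vector $\hat\vxi$. For every $\vxi\in[-r,r]^N$, with probability at least $1-\varepsilon$,
\begin{equation}
\min_{\phi\in\mathbb R}\|U(\vt-\hat\vxi+\vxi)-e^{i\phi}U(\vt)\|\le\varepsilon\quad\text{for all }\vt.
\label{eq:calibrated}
\end{equation}
\end{theorem}

Appendix~\ref{app:upper} describes the procedure. It always runs the full circuit and never removes a gate. Like SPSA, it shifts many angles simultaneously at random, but by multiples of $\pi$. Such shifts insert exact Pauli operators whatever the offsets are. Weighting the outcomes by suitable signs isolates a product of cosines of a few unknown angles. The rest of the circuit contributes only a common factor, so estimation errors do not grow from layer to layer.

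\begin{cor}
\label{cor:law}
Consider the Ising ansatz, and let $\varepsilon>0$ satisfy $f^\star\le-2\varepsilon\|\vw\|_1$. Let $M^\star$ be the smallest budget with which some optimizer attains $\E f(\vt_{\rm out}+\vxi)\le f^\star+\varepsilon\|\vw\|_1$. Then
\begin{align}
M^\star&\ge\frac{\varepsilon^2}{64\sqrt n}\min\{2^n,e^{\kappa r^2p}\},\\
M^\star&\le\poly(n,p,1/\varepsilon)\min\{2^n,e^{2r^2p}\}.
\end{align}
Suppose also that $p$, $L$ and $1/\varepsilon$ are polynomially bounded in $n$, and let $C$ be a sufficiently large constant.
\begin{enumerate}
\item $M^\star$ is polynomially bounded if and only if $r^2p=O(\log n)$.
\item If $r^2p\ge Cn$, then $M^\star=2^n$ up to polynomial factors.
\item If $r=\pi$ and $p\ge Cn$, then $M^\star=\|\vw\|_2^2/G$ up to polynomial factors, where $G=\E\|\nabla f\|_2^2$ under uniform angles.
\end{enumerate}
\end{cor}

The proof is in Appendix~\ref{app:law}. In the last case, the optimal exponent of the inverse gradient energy is one, and the guarantee concerns the energy itself. This does not improve the exponent $5/2$ of \cite{qin} for SPSA, which uses no model of the circuit. Our optimizer calibrates the device and then programs a minimizer of the ideal objective. Finding that minimizer needs no shots, but it may be computationally hard.

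\subsection{SPSA with a Constant Perturbation Radius}

We now set $\vxi=0$. At iteration $t$, SPSA draws a uniform $\bm\Delta_t\in\{\pm1\}^N$ and sets
\begin{equation}
\vt_{t+1}=\vt_t-\mu_t\frac{\hat f(\vt_t+c_t\bm\Delta_t)-\hat f(\vt_t-c_t\bm\Delta_t)}{2c_t}\bm\Delta_t,
\end{equation}
where $\hat f$ is estimated from $M_t\ge1$ shots per Pauli term. The shot noise contributes up to $\|\vw\|_2^2/(2c_t^2M_t)$ to the variance of each gradient component \cite{qin}. This favors a radius that does not shrink with the size of the circuit. However, SPSA then evaluates only circuits that are miscalibrated by a constant amount.

\begin{theorem}
\label{thm:spsa}
Consider either ansatz on a chain, without offsets. Fix any initial point and any schedule $(\mu_t,c_t,M_t)$ with $0<c\le c_t\le\pi/3$ and $M$ shots in total. For $0<\delta<1$, a classical algorithm samples the joint record of all perturbations, outcomes and iterates to total variation distance $\delta$, using
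\begin{equation}
\poly(p)\,(nM/\delta)^{O(1/c^2)}
\end{equation}
arithmetic operations. If $9Mv(c)\le\delta^2$, it suffices to replace every outcome by a fair coin.
\end{theorem}

The proof is in Appendix~\ref{app:spsa}. For constant $c$ the simulation is polynomial at every depth, even from a warm start. The theorem concerns the training run, not the evaluation of the final unperturbed circuit. It gives no efficient simulation when $c$ is polynomially small, as it is for long runs under the schedule of \cite{qin}.

\section{Example}

Take the transverse-field Ising chain $H=-\sum_jZ_jZ_{j+1}-\frac12\sum_jX_j$ studied in \cite{qin}, with the ansatz \eqref{eq:ansatz}. The point $\vt=0$ has energy $-(n-1)\le-\|\vw\|_1/2$, so Corollary~\ref{cor:law} applies with $\varepsilon=1/4$. On perfect hardware this energy costs no measurements.

Now let $p=n$ and $r=n^{-1/4}$, so that the error of each gate tends to zero. By Theorem~\ref{thm:lower}, reaching any fixed fraction of the same energy in expectation requires $e^{\Omega(\sqrt n)}$ shots. This remains true for SPSA initialized in $[-\pi/p,\pi/p]^N$ or projected onto that box, the two remedies examined in \cite{qin}. By Theorem~\ref{thm:upper}, $e^{O(\sqrt n)}$ shots suffice. If $r$ is reduced to $\sqrt{(\log n)/n}$, polynomially many suffice.

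\section{Conclusion}

For the Ising ansatz, absorbing independent static offsets from single-Pauli outcomes costs $\exp[\Theta(\min\{r^2p,n\})]$ shots, up to polynomial factors. Under the conditions of Corollary~\ref{cor:law}, a control precision of order $\sqrt{(\log n)/p}$ is necessary and sufficient for a polynomial budget.

The assumptions mark the limits of this statement. The lower bound does not cover offsets that repeat from layer to layer, calibration on shortened circuits, or methods that process entire output bit strings. For the CNOT ansatz we have not proved the upper bound. The real ansatz with only $Y$ rotations, used in the simulations of \cite{qin}, is not covered. The exact constant multiplying $r^2p$ remains open, as does the question of whether SPSA can attain the optimal budget.

\appendix
\onecolumngrid

\section{Proof of Proposition~\ref{prop:moment}}
\label{app:moment}

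We work with states $\rho$ on two copies of the $n$ qubits. A unitary $g$ acts by conjugation with $g\otimes g$. Let $S$ be the von Neumann entropy and $\mathcal D$ the relative entropy, with natural logarithms. For a compact group $\cG$ of unitaries, let $\cE_\cG$ be the Haar average of this action, and put
\begin{equation}
h_\rho(\cG)=S(\cE_\cG\rho)-S(\rho)=\mathcal D(\rho\|\cE_\cG\rho).
\end{equation}
We write $\cU(A)$ for the unitary group of a set $A$ of qubits, and $\cU$ for that of all qubits. Three elementary properties will be used.
\begin{itemize}
\item[(E1)] If $\cG\subseteq\cG'$, then $h_\rho(\cG)\le h_\rho(\cG')$. Indeed, $\cE_{\cG'}=\cE_{\cG'}\cE_\cG$, and unital channels do not decrease entropy.
\item[(E2)] If a channel $\Phi$ commutes with $\cE_\cG$, then $h_{\Phi\rho}(\cG)\le h_\rho(\cG)$, by data processing.
\item[(E3)] If the groups $\cG_1,\dots,\cG_m$ commute with each other and $\cE_{<j}=\prod_{j'<j}\cE_{\cG_{j'}}$, then telescoping and (E2) give
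\[
h_\rho\Big(\prod_j\cG_j\Big)=\sum_jh_{\cE_{<j}\rho}(\cG_j)\le\sum_jh_\rho(\cG_j).
\]
\end{itemize}
Lemmas~\ref{lem:weak}--\ref{lem:chain}, used below, are proved in Appendix~\ref{app:aux}.

\begin{proof}
\textbf{Step 1: Three families of rotations control the full group.}
Let $\cT_Y$, $\cT_Z$ and $\cT_{ZZ}$ be the abelian groups formed by all layers $R_Y$, $R_Z$ and $R_{ZZ}$, respectively. We claim that there is a constant $C_0\ge1$ such that, for all $\rho$ and all $R\in\cT_Y$,
\begin{equation}
h_\rho(\cU)\le C_0\big[h_\rho(\cT_{ZZ})+h_\rho(\cT_Y)+h_\rho(R^\dagger\cT_ZR)\big].
\label{eq:static}
\end{equation}

Let $\mathcal L$ be the group of products of single-qubit unitaries. On each qubit, the rotation axes of $\cT_Y$ and $R^\dagger\cT_ZR$ are simultaneously conjugate to $Y$ and $Z$. Lemma~\ref{lem:local}, applied to single qubits, gives
\begin{equation}
h_\rho(\mathcal L)\le C_1\big[h_\rho(\cT_Y)+h_\rho(R^\dagger\cT_ZR)\big].
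\label{eq:single}
\end{equation}
On a connected set $A$, single-qubit unitaries and the $ZZ$ rotations on the edges inside $A$ generate $\cU(A)$. By Lemma~\ref{lem:local} and (E1), any disjoint connected sets $A_j$ of at most $102$ qubits each satisfy
\begin{equation}
h_\rho\Big(\prod_j\cU(A_j)\Big)\le C_2\big[h_\rho(\mathcal L)+h_\rho(\cT_{ZZ})\big].
\label{eq:patches}
\end{equation}
This proves \eqref{eq:static} when $n<18$.

For larger $n$, order the vertices so that consecutive vertices are at distance at most three. Every connected graph has such an order \cite{karaganis}. Cut it into consecutive sets $I_1,\dots,I_m$ of between $9$ and $17$ vertices. Each $I_j\cup I_{j+1}$ lies in a connected set $A_j$ of at most $102$ vertices. If $A_{j'}$ meets $A_j$, then $I_{j'}$ lies within bounded distance of $A_j$. The degree is bounded and the $I_{j'}$ are disjoint, so each $A_j$ meets a bounded number of the others.

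We can therefore split the odd indices, and likewise the even indices, into a bounded number of classes within which the $A_j$ are disjoint. Lemma~\ref{lem:chain}, followed by (E3) and (E1), bounds $h_\rho(\cU)$ by twice the sum over classes of the left side of \eqref{eq:patches}. Together with \eqref{eq:single}, this proves \eqref{eq:static}.

\medskip\noindent\textbf{Step 2: Contraction by one block.}
A \emph{block} is a product $R_ZR_YR_{ZZ}$ with independent angles of spread $r$. Let $\Phi$ be its averaged action, and set $\gamma=r^2/\pi^2$ and $g=S(\Phi\rho)-S(\rho)$. Let $\rho'$ be the random state obtained from $\rho$ by applying $R_{ZZ}$.

By concavity of $S$, the gain $g$ is at least the expected gain obtained by fixing the angles of two of the three layers and averaging over the third. Fixed unitaries preserve entropy. Lemma~\ref{lem:weak} thus gives
\begin{equation}
g\ge\frac\gamma6\E h_{\rho'}(\cT_{ZZ}),\qquad
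g\ge\frac\gamma6\E h_{\rho'}(\cT_Y),\qquad
g\ge\frac\gamma6\E h_{\rho'}(R_Y^\dagger\cT_ZR_Y).
\end{equation}
The first inequality uses $h_{\rho'}(\cT_{ZZ})=h_\rho(\cT_{ZZ})$. Add the three inequalities and apply \eqref{eq:static} to $\rho'$. Since $h_{\rho'}(\cU)=h_\rho(\cU)$, we obtain $g\ge\gamma h_\rho(\cU)/(18C_0)$. Since $\cE_\cU\Phi=\cE_\cU$,
\begin{equation}
h_{\Phi\rho}(\cU)=h_\rho(\cU)-g\le\Big(1-\frac{\gamma}{18C_0}\Big)h_\rho(\cU).
\label{eq:contract}
\end{equation}

\medskip\noindent\textbf{Step 3: Counting blocks.}
The Ising ansatz contains the $p-1$ disjoint blocks $R_Z^{(k+1)}R_Y^{(k+1)}R_{ZZ}^{(k)}$. For the CNOT ansatz, $WZ_1W^\dagger=Z_1$ and $WZ_jW^\dagger=Z_{j-1}Z_j$ for $j\ge2$. Hence $WR_Z^{(k)}=R_{ZZ}\,e^{-i\varphi Z_1/2}W$, where the angles on the right are those of $R_Z^{(k)}$. Each pair of consecutive layers therefore contains a block. In both cases there are at least $(p-1)/2$ disjoint blocks.

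Condition on all angles outside these blocks. The gates between blocks are then fixed and preserve $h_\rho(\cU)$. Initially $h_\rho(\cU)\le2n\ln2$. By \eqref{eq:contract} and Pinsker's inequality, the averaged two-copy output state differs from the two-copy Haar state, in trace norm, by at most
\[
\sqrt{4n\ln2}\;e^{-\gamma(p-1)/(72C_0)}\le2\sqrt n\,e^{-\kappa r^2p},\qquad\kappa=\frac1{72\pi^2C_0}.
\]
By convexity, the bound survives averaging over the conditioned angles. The two-copy Haar state gives $O\otimes O$ the expectation $\tr O^2/[2^n(2^n+1)]$ when $\tr O=0$. This proves \eqref{eq:moment}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
Write $v=v(r)$. Let $\mathbb P$ be the joint law of $\vxi$, the optimizer's random seed and the outcomes. Let $\mathbb Q$ be the law obtained when the outcomes are replaced by independent fair coins. Under $\mathbb Q$, every programmed vector, every chosen Pauli string and $\vt_{\rm out}$ are independent of $\vxi$. Conditionally on them, the applied angles are independent and have spread $r$.

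By Proposition~\ref{prop:moment}, each shot has $\E_{\mathbb Q}\langle P\rangle_{\vt+\vxi}^2\le v$. Lemma~\ref{lem:coins} gives $d_{\rm TV}(\mathbb P,\mathbb Q)\le3\sqrt{Mv}$. Since $\|H\|\le\|\vw\|_1$, the proposition also gives $\E_{\mathbb Q}|f(\vt_{\rm out}+\vxi)|\le\|\vw\|_1\sqrt v$. As $0\le|f|\le\|\vw\|_1$,
\begin{equation}
\E_{\mathbb P}|f(\vt_{\rm out}+\vxi)|\le\|\vw\|_1\big(\sqrt v+d_{\rm TV}(\mathbb P,\mathbb Q)\big).
\label{eq:transfer}
\end{equation}
This proves \eqref{eq:lower}.

For a general measurement $\{E_k\}_{k=1}^K$, define $\mathbb Q$ by drawing outcome $k$ with probability $q_k=2^{-n}\tr E_k$. The optimizer's choices are again independent of $\vxi$. Apply \eqref{eq:v} to $O=E_k-q_kI$. Under $\mathbb Q$, the true outcome law of each shot is at expected total variation distance at most $K\sqrt v/2$ from $(q_k)$. Coupling the two processes until their first disagreement gives $d_{\rm TV}(\mathbb P,\mathbb Q)\le MK\sqrt v/2$. The second claim follows from \eqref{eq:transfer}, because $MK\ge2$.
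\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Write $U=V_{2p}\cdots V_1$, where $V_{2k-1}=R_Y^{(k)}$ and $V_{2k}=R_{ZZ}^{(k)}R_Z^{(k)}$. The generators within each sublayer $V_s$ commute. \emph{Position} $s$ is the point just after $V_s$, and position $0$ is the input. Set
\begin{equation}
\eta=\varepsilon/N^2,\qquad u=\tfrac14\max\{e^{-2r^2p},2^{-n-1}\}.
\end{equation}
Changing every angle by at most $\eta$ changes a product of sublayers by at most $N\eta/2$ in operator norm. We first learn each offset modulo $\pi$ to accuracy $\eta$, treating $s=2p,2p-1,\dots,1$ in turn. We then correct the multiples of $\pi$.

\begin{proof}
\textbf{Step 1: Exact Pauli filters.}
Adding $\pi$ to a programmed angle multiplies its sublayer by the generator, up to a phase. This holds for every value of the offset, and the generator can be placed on either side of the sublayer. Two adjacent sublayers together contain all generators $Y_j$ and $Z_j$. We can therefore insert any Pauli string at any of the positions $1,\dots,2p-1$. The same holds at position $0$, where $Z$ operators act trivially on $|0^n\rangle$. Insertions at several positions are made by adding the corresponding shifts.

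To \emph{filter} a Pauli string $P$ at a position, insert a fresh uniformly random Pauli string $Q$ there. Multiply the outcome of the shot by the sign $\chi$ defined by $QPQ=\chi P$. For every operator $B$,
\begin{equation}
\E_Q[\chi\,QBQ]=2^{-n}\tr(PB)\,P.
\label{eq:filter}
\end{equation}
The signed outcome is still $\pm1$. Its mean is computed by applying the map \eqref{eq:filter} at each filtered position.

\medskip\noindent\textbf{Step 2: Isolating the angles at one qubit.}
Suppose that the offsets in $V_{s+1},\dots,V_{2p}$ have estimates $\hat\xi_\ell$ accurate to $\eta$ modulo $\pi$. Program these angles as $-\hat\xi_\ell$. The product $V$ of these sublayers is then within $N\eta/2$ of a Pauli string, up to a phase. For every Pauli string $P$,
\begin{equation}
\lambda_P:=2^{-n}\tr(PVPV^\dagger)\quad\text{satisfies}\quad|\lambda_P|\ge1-N\eta\ge\tfrac12.
\end{equation}

Fix a qubit $j$, and let $J$ be the set of gates in $V_s$ that act on it, so that $|J|\le D+1$. Let $F=Y$ if $s$ is odd and $F=Z$ if $s$ is even. A \emph{probe} is a string $P=\sigma_j\otimes F^a$, where $\sigma\in\{X,Y,Z\}\setminus\{F\}$ and $a\in\{0,1\}^{n-1}$ selects $I$ or $F$ on each other qubit. Among the generators $G_\ell$ of $V_s$, a probe anticommutes with exactly those in $J$. No nonempty product of the generators in $J$ is proportional to the identity. Hence
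\[
2^{-n}\tr(PV_sPV_s^\dagger)=2^{-n}\tr\prod_{\ell\in J}e^{-i(\theta_\ell+\xi_\ell)G_\ell}=\prod_{\ell\in J}\cos(\theta_\ell+\xi_\ell).
\]

A \emph{setting} consists of a probe $P$, programmed angles for $V_1,\dots,V_{s-1}$, and possibly filters at positions before $s-1$. Let $\rho_{\rm in}$ be the averaged operator that arrives at position $s-1$. Filter $P$ at position $s-1$, filter it at position $s$ if $s<2p$, and measure $P$. By \eqref{eq:filter}, the mean signed outcome is exactly
\begin{equation}
A\prod_{\ell\in J}\cos(\theta_\ell+\xi_\ell),\qquad A=\lambda_P\tr(P\rho_{\rm in}).
\label{eq:signal}
\end{equation}
The amplitude $A\in[-1,1]$ does not depend on the angles of $V_s$.

\medskip\noindent\textbf{Step 3: Two sources of signal.}
We give a distribution over settings, independent of $\vxi$, for which
\begin{equation}
\E A^2\ge u\quad\text{for every }\vxi\in[-r,r]^N.
\label{eq:source}
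\end{equation}

\emph{A single-qubit path.} Use the probe $Z_j$ if $s$ is odd and $X_j$ if $s$ is even. Filter $Z_j$ at all positions before $s-1$. Diagonal sublayers preserve $Z_j$. Thus $\tr(P\rho_{\rm in})$ is a product of at most $p$ factors, one for each earlier $Y$ rotation on qubit $j$. Each factor is the cosine of the applied angle, except that the last is its sine when $s$ is even.

If $r\le\pi/4$, program $0$ for each cosine and $\pi/2$ for the sine. The squared product is at least $\cos^{2p}r\ge e^{-2r^2p}$. If $r>\pi/4$, program these angles independently and uniformly in $\{0,\pi/2\}$. Each squared factor has mean $1/2$, so the squared product has mean at least $2^{-p}\ge e^{-2r^2p}$. For $s=1$ the product is empty and equals one.

\emph{A random string, for $s\ge2$.} Program all earlier angles as zero, and use no earlier filters. The state at position $s-1$ is pure. Imagine measuring all qubits other than $j$ in the eigenbasis of $F$. Outcome $y$ has some probability $q_y$ and leaves qubit $j$ with a unit Bloch vector $b_y$. Then $\langle\sigma_j\otimes F^a\rangle=\sum_y(-1)^{a\cdot y}q_yb_y^\sigma$. For uniform $a$, Parseval's identity gives
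\begin{equation}
\E_a\sum_{\sigma\in\{X,Y,Z\}}\langle\sigma_j\otimes F^a\rangle^2=\sum_yq_y^2\ge2^{-(n-1)}.
\end{equation}
Choose $a$ and $\sigma$ uniformly. If $\sigma\ne F$, use the probe $\sigma_j\otimes F^a$. If $\sigma=F$, add $\pi/2$ to the single-qubit rotation on qubit $j$ in $V_{s-1}$, and use the probe $X_j\otimes F^a$. That extra rotation is about the axis orthogonal to $F$ and $X$, so it turns $F_j$ into $\pm X_j$. It follows that $\E[\tr(P\rho_{\rm in})^2]\ge2^{-(n-1)}/3\ge2^{-n-1}$.

Use the path when $s=1$, and otherwise the source with the larger guarantee. Since $\lambda_P^2\ge1/4$, we obtain \eqref{eq:source}.

\medskip\noindent\textbf{Step 4: Estimation.}
For a fixed setting, program $\theta_\ell\in\{0,\pi/2\}$ for $\ell\in J$ in all $2^{|J|}$ ways. By \eqref{eq:signal}, the vector of means is
\begin{equation}
\bm m=A\bigotimes_{\ell\in J}(\cos\xi_\ell,-\sin\xi_\ell),\qquad\|\bm m\|_2=|A|.
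\end{equation}
Put $\eta'=2^{-D/2}\eta/4$, and suppose that $\hat{\bm m}\ne0$ satisfies $\|\hat{\bm m}-\bm m\|_2\le2\eta'\|\hat{\bm m}\|_2$. For $\ell\in J$, group the entries into pairs that differ only in $\theta_\ell$. There are at most $2^D$ pairs, so the largest pair of $\hat{\bm m}$ has norm at least $2^{-D/2}\|\hat{\bm m}\|_2$. The corresponding pair of $\bm m$ lies on the line spanned by $(\cos\xi_\ell,-\sin\xi_\ell)$. The sine of the angle between the estimated pair and this line is at most $\eta/2$. This determines $\xi_\ell$ modulo $\pi$ to accuracy $\eta$.

It remains to find such an estimate, allowing for the possibility that rare settings dominate $\E A^2$. Let $k_0=\lceil\log_2(2/u)\rceil=O(n)$, and consider the levels $\tau=2^{-k}$ for $1\le k\le k_0$. We have
\[
A^2\le2^{-k_0}+\sum_\tau\tau\,\mathbf 1[A^2\ge\tau].
\]
By \eqref{eq:source}, some level satisfies $\Pr(A^2\ge\tau)\ge u/(2k_0\tau)$.

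Set $\Lambda=n+\ln(8np/\varepsilon)$. At each level $\tau$, draw $\lceil2k_0\tau\Lambda/u\rceil$ independent settings. For each of them, estimate $\bm m$ to Euclidean accuracy $\eta'\sqrt\tau$. By Hoeffding's inequality, $O(\Lambda/(\eta^2\tau))$ shots per setting make all these estimates accurate, except with total probability $\varepsilon/(8np)$. Here we used that the logarithm of the number of settings is $O(\Lambda)$.

Accept any estimate with $\|\hat{\bm m}\|_2\ge\sqrt\tau/2$. If accurate, it has the relative accuracy required above. Except with probability $e^{-\Lambda}\le\varepsilon/(8np)$, some setting drawn at some level $\tau$ has $A^2\ge\tau$, and an accurate estimate for it is accepted.

Every level has $\tau\ge u/4$, so the pair $(s,j)$ costs $O(n^2\Lambda^2/(\eta^2u))$ shots. There are $2pn$ such pairs. The accuracy $\eta$ obtained at sublayer $s$ is the accuracy assumed in Step 2, so the backward induction closes. The total failure probability is at most $\varepsilon/2$, and the total cost has the form \eqref{eq:upper}.

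\medskip\noindent\textbf{Step 5: Multiples of $\pi$.}
We now have $|\xi_\ell-\hat\xi_\ell-\pi b_\ell|\le\eta$ for unknown integers $b_\ell$. Programming $\vt-\hat\vxi$ applies $U(\vt+\pi\bm b)$ to within $N\eta/2$. Up to a phase, this is the circuit $U(\vt)$ with a string $\prod_jY_j^{y_{k,j}}$ attached to $V_{2k-1}$ and a string $\prod_jZ_j^{z_{k,j}}$ attached to $V_{2k}$, for unknown bits $y_{k,j}$ and $z_{k,j}$.

If all $ZZ$ components of $\vt$ vanish, this is a product circuit. Fix a qubit and drop its index. Let $y=\sum_ky_k$ and $z=\sum_kz_k$. Tracking the Bloch vector gives the following deterministic outcomes, where all angles not mentioned are zero.
\begin{itemize}
\item For $\vt=0$, measuring $Z$ gives $(-1)^y$.
\item If the $Y$ angle in layer $k$ is $\pi/2$, measuring $X$ gives $(-1)^{y+z_k+\dots+z_p}$.
\item If the $Y$ angle in layer $1$ and the $Z$ angle in layer $k$ are $\pi/2$, measuring $Y$ gives $(-1)^{z+y_1+\dots+y_k}$.
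\end{itemize}
The first two kinds determine all $z_k$, and the third then determines all $y_k$. On the device, each of these $n(2p+1)$ shots is wrong with probability at most $(N\eta/2)^2$. Since $N\ge2np$, all are correct with probability at least $1-\varepsilon/2$.

Finally, add $\pi y_{k,j}$ and $\pi z_{k,j}$ to the estimates for the corresponding single-qubit gates. This cancels every attached string. The remaining error is at most $N\eta/2\le\varepsilon$ for all $\vt$, which is \eqref{eq:calibrated}.
\end{proof}

\section{Proof of Corollary~\ref{cor:law}}
\label{app:law}

\begin{proof}
A successful optimizer has $\E|f(\vt_{\rm out}+\vxi)|\ge\varepsilon\|\vw\|_1$. Theorem~\ref{thm:lower} gives $M^\star\ge\varepsilon^2/(16v(r))$, and $v(r)\le4\sqrt n\max\{2^{-n},e^{-\kappa r^2p}\}$. This proves the lower bound.

For the upper bound, apply Theorem~\ref{thm:upper} with $\varepsilon/4$ and output $\vt^\star-\hat\vxi$, where $f(\vt^\star)=f^\star$. On success, the energy error is at most $\varepsilon\|\vw\|_1/2$. Failure adds at most $2\|\vw\|_1\cdot\varepsilon/4$ to its expectation. Statements 1 and 2 follow from the two bounds.

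For statement 3, let all angles be uniform. Averaging over the last $Y$ and $Z$ layers gives the maximally mixed state, so $\E f=0$. Every nonzero Fourier frequency of $f$ has norm at least one, and every frequency has entries in $\{0,\pm1\}$. Parseval's identity gives $\E f^2\le G\le N\E f^2$. Moreover, $\tr H^2=2^n\|\vw\|_2^2$ and $\|H\|^2\le\tr H^2$. For $p\ge Cn$, \eqref{eq:moment} therefore implies $2^{-n-1}\le\E f^2/\|\vw\|_2^2\le2^{1-n}$. Statement 3 now follows from statement 2.
\end{proof}

\section{Proof of Theorem~\ref{thm:spsa}}
\label{app:spsa}

\begin{proof}
Let $\mathbb Q$ be the law of the run in which all outcomes are fair coins. Conditionally on $\vt_t$, the components of $\vt_t+c_t\bm\Delta_t$ are independent and have spread $c$. The same holds for $\vt_t-c_t\bm\Delta_t$. By Proposition~\ref{prop:moment} and Lemma~\ref{lem:coins}, the true run is within total variation distance $3\sqrt{Mv(c)}$ of $\mathbb Q$. This settles the case $9Mv(c)\le\delta^2$.

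Otherwise, one of the two terms of $v(c)$ exceeds $\delta^2/(18M)$, so
\begin{equation}
2^n<\frac{18M}{\delta^2}\qquad\text{or}\qquad p<\frac1{\kappa c^2}\ln\frac{36\sqrt n\,M}{\delta^2}.
\end{equation}
In the first case, store the state vector. In the second case, note that each layer has one gate across each cut of the chain, of operator Schmidt rank at most two. The output is thus a matrix product state of bond dimension at most $2^p$. Any Pauli expectation can be computed from it with $\poly(n)2^{O(p)}$ operations \cite{vidal}. In both cases we compute the mean of each shot within the stated cost, sample its outcome, and apply the update rule.
\end{proof}

\section{Auxiliary Materials}
\label{app:aux}

We use the notation of Appendix~\ref{app:moment} and three known results.

\medskip\noindent\textbf{Fact 1} (\cite{gaorouze}, Lemmas 2.1 and 2.2; see also \cite{gjll}, Sec.~2). For $\sigma>0$, the formula $\|B\|_\sigma^2=\int_0^\infty\tr[B^\dagger(\sigma+x)^{-1}B(\sigma+x)^{-1}]\,dx$ defines a Hilbert norm. If $0<\omega\le a\sigma$, then $\|B\|_\sigma^2\le a\|B\|_\omega^2$. For states $\rho,\sigma>0$,
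\[
\mathcal D(\rho\|\sigma)=\int_0^1(1-x)\|\rho-\sigma\|^2_{x\rho+(1-x)\sigma}\,dx\le\|\rho-\sigma\|_\sigma^2.
\]

\noindent\textbf{Fact 2} (\cite{gjll}, Sec.~2.2). Let $\cE$ be a group average and $\Psi$ a channel with $\Psi\cE=\cE\Psi=\cE$. If $\Psi-0.9\,\cE$ and $1.1\,\cE-\Psi$ are completely positive, then $\mathcal D(\rho\|\Psi\rho)\ge\frac12\mathcal D(\rho\|\cE\rho)$ for every state $\rho$.

\medskip\noindent\textbf{Fact 3} (\cite{laracuente}, Fact 2, from the gluing lemma of \cite{shh}). Let $A,B,C$ be disjoint sets of qubits with $2^{|B|}>96$. Every two-copy state, possibly including further qubits, satisfies
\[
h_\rho(\cU(A\cup B\cup C))\le(1-96\cdot2^{-|B|})^{-1}\big[h_\rho(\cU(A\cup B))+h_\rho(\cU(B\cup C))\big].
\]
For $|B|\ge9$, the prefactor is at most $5/4$.

\begin{lemma}
\label{lem:weak}
Let $G_1,\dots,G_m$ be commuting Pauli strings, and let $\cT$ be the group generated by their rotations. Let $\Phi$ be the averaged action of $\prod_je^{-i\varphi_jG_j/2}$, where the angles are independent and $1-|\E e^{ia\varphi_j}|^2\ge\gamma$ for $a=1,2$. Then $S(\Phi\rho)-S(\rho)\ge\frac\gamma6h_\rho(\cT)$.
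\end{lemma}

\begin{proof}
By continuity we may assume $\rho>0$. First let $m=1$. The two-copy generator $(G_1\otimes I+I\otimes G_1)/2$ has eigenvalues in $\{0,\pm1\}$. The rotated state is therefore $\rho_\varphi=\sum_{a=-2}^2e^{-ia\varphi}\rho^{(a)}$, where $\rho^{(0)}=\sigma:=\cE_\cT\rho$. The rotations fix $\sigma$ and hence preserve $\|\cdot\|_\sigma$, so the $\rho^{(a)}$ are orthogonal in this norm.

The map $\cE_\cT$ is a pinching with at most three projectors. Thus $\rho_\varphi\le3\sigma$ and $\Phi\rho\le3\sigma$. By Fact 1,
\begin{align*}
S(\Phi\rho)-S(\rho)=\E\,\mathcal D(\rho_\varphi\|\Phi\rho)
&\ge\frac16\E\|\rho_\varphi-\Phi\rho\|_\sigma^2
=\frac16\sum_{a\ne0}\big(1-|\E e^{ia\varphi}|^2\big)\|\rho^{(a)}\|_\sigma^2\\
&\ge\frac\gamma6\|\rho-\sigma\|_\sigma^2\ge\frac\gamma6\mathcal D(\rho\|\sigma).
\end{align*}

For general $m$, let $\cT_j$ be the rotation group of $G_j$, and let $\Phi_{<j}$ be the averaged action of the first $j-1$ rotations. The full average $\cE_{<j}$ over their groups commutes with $\cE_{\cT_j}$ and satisfies $\cE_{<j}\Phi_{<j}=\cE_{<j}$. Telescoping, followed by (E2) and (E3), gives
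\[
S(\Phi\rho)-S(\rho)\ge\frac\gamma6\sum_jh_{\Phi_{<j}\rho}(\cT_j)\ge\frac\gamma6\sum_jh_{\cE_{<j}\rho}(\cT_j)=\frac\gamma6h_\rho(\cT).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:local}
Let $A_1,\dots,A_m$ be disjoint sets of qubits. For each $j$, let $\cG_j,\cG'_j\subseteq\cU(A_j)$ be compact groups that together generate $\cU(A_j)$ up to phases. Suppose that each pair $(\cG_j,\cG'_j)$ belongs, up to simultaneous unitary conjugation, to a fixed finite list. Then, with $C$ depending only on that list,
\[
h_\rho\Big(\prod_j\cU(A_j)\Big)\le C\Big[h_\rho\Big(\prod_j\cG_j\Big)+h_\rho\Big(\prod_j\cG'_j\Big)\Big].
\]
\end{lemma}

\begin{proof}
First consider one set $A$. The maps $\cE_\cG$ and $\cE_{\cG'}$ are orthogonal projections in the Hilbert--Schmidt inner product. Their ranges intersect in the range of $\cE=\cE_{\cU(A)}$. Hence $\Psi_k=(\cE_\cG\cE_{\cG'})^k$ converges to $\cE$.

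Each $\Psi_k$ is a mixture of actions of elements of $\cU(A)$, so its Choi matrix is supported within the support of the Choi matrix of $\cE$. The hypothesis of Fact 2 therefore holds for some $k$ depending only on the list. It is unaffected by adding qubits on which the maps act trivially.

For any state $\omega$, the chain rule and data processing give
\[
\mathcal D(\rho\|\cE_\cG\omega)=h_\rho(\cG)+\mathcal D(\cE_\cG\rho\|\cE_\cG\omega)\le h_\rho(\cG)+\mathcal D(\rho\|\omega),
\]
and likewise for $\cG'$. Iterating and using Fact 2, we find $h_\rho(\cU(A))\le2k[h_\rho(\cG)+h_\rho(\cG')]$.

For several sets, let $\rho_j$ be the average of $\rho$ over $\prod_{j'<j}\cU(A_{j'})$. By (E3) and the bound for one set,
\[
h_\rho\Big(\prod_j\cU(A_j)\Big)\le2k\sum_j\big[h_{\rho_j}(\cG_j)+h_{\rho_j}(\cG'_j)\big].
\]
By (E2), $h_{\rho_j}(\cG_j)$ can only increase if $\rho_j$ is replaced by the average of $\rho$ over the smaller group $\prod_{j'<j}\cG_{j'}$. By (E3), the resulting terms sum to $h_\rho(\prod_j\cG_j)$. The same argument applies to the $\cG'_j$.
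\end{proof}

\begin{lemma}
\label{lem:chain}
Let $I_1,\dots,I_m$ partition the qubits, with $m\ge2$ and $|I_j|\ge9$. Put $\cG_j=\cU(I_j\cup I_{j+1})$ for $1\le j<m$. Then
\[
h_\rho(\cU)\le2\Big[h_\rho\Big(\prod_{j\ \rm odd}\cG_j\Big)+h_\rho\Big(\prod_{j\ \rm even}\cG_j\Big)\Big].
\]
\end{lemma}

\begin{proof}
Let $\rho_j$ be the average of $\rho$ over $\cU(I_1\cup\dots\cup I_j)$, with $\rho_0=\rho$. Put $d_j=S(\rho_j)-S(\rho_{j-1})\ge0$ and $e_j=h_{\rho_{j-1}}(\cG_j)$. Then $\sum_jd_j=h_\rho(\cU)$ and $d_1+d_2=e_1$.

For $2\le j<m$, apply Fact 3 to $\rho_{j-1}$ with $A=I_1\cup\dots\cup I_{j-1}$, $B=I_j$ and $C=I_{j+1}$. It gives $d_j+d_{j+1}\le\frac54(d_j+e_j)$, that is,
\[
d_{j+1}\le\tfrac14d_j+\tfrac54e_j.
\]
Summing yields $\sum_jd_j\le\frac53\sum_je_j$.

The groups $\cG_{j-2},\cG_{j-4},\dots$ are contained in $\cU(I_1\cup\dots\cup I_{j-1})$, which commutes with $\cG_j$. By (E2), $e_j$ is at most the term belonging to $\cG_j$ in the expansion (E3) of the product over indices of the same parity. Summing over each parity proves the lemma.
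\end{proof}

\begin{lemma}
\label{lem:coins}
Let $\zeta$ be a random variable. Under $\mathbb P$, let $o_1,\dots,o_M\in\{\pm1\}$ have conditional means $m_s=m_s(\zeta,o_1,\dots,o_{s-1})$. Under $\mathbb Q$, let $\zeta$ have the same law, and let the $o_s$ be fair coins independent of $\zeta$ and of each other. If $\E_{\mathbb Q}\sum_sm_s^2\le x$, then $d_{\rm TV}(\mathbb P,\mathbb Q)\le3\sqrt x$.
\end{lemma}

\begin{proof}
We may assume $x\le1/9$. The likelihood ratio is $\mathcal R=\prod_s(1+o_sm_s)$. Define $\tilde{\mathcal R}$ and $\tilde{\mathbb P}$ in the same way from $\tilde m_s=m_s\mathbf 1[|m_s|\le1/2]$. Markov's inequality gives $\mathbb Q(\mathcal R\ne\tilde{\mathcal R})\le4x$. Also,
\[
\mathcal D(\mathbb Q\|\tilde{\mathbb P})=-\tfrac12\sum_s\E_{\mathbb Q}\ln(1-\tilde m_s^2)\le\tfrac23x.
\]
By Pinsker's inequality,
\[
d_{\rm TV}(\mathbb P,\mathbb Q)=\E_{\mathbb Q}(1-\mathcal R)_+\le4x+\E_{\mathbb Q}(1-\tilde{\mathcal R})_+\le4x+\sqrt{x/3}\le3\sqrt x.\qedhere
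\]
\end{proof}

\end{document}
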